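# The mean number of cycles in Hénon's mechanical algorithm for the transportation problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Hénon's machine of rods and studs solves the $m\times n$ transportation problem in a sequence of cycles, which are the augmentations of the successive shortest path algorithm. We find their mean number when the weights are uniformly distributed on the simplex. For independent exponential costs it is
$$\tfrac18(m+n)\ln\min(m,n)+O(m+n),$$
and releasing the rows one at a time doubles the leading term. For square problems with uniform costs it is again $\frac14 n\ln n+O(n)$. For the worst generic cost matrix it is exactly $\frac12(m+1)(n+1)-1$.

## 1 Introduction

We study the number of cycles performed on random data by the algorithm of Hénon [8].

The question comes from the last table of that paper. The number of cycles is exponential in the worst case, but on random $n\times n$ problems it was reported to grow about linearly. Dividing the tabulated values by $n$, however, gives 2.0 for $n=5$, 2.3 for $n=10$, 2.8 for $n=50$ and 3.0 for $n=100$. Does this ratio stay bounded?

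Each cycle changes the forces along a *main path* between the two stops of the machine, and ends when the weakest link of that path gives way. The longer the path, the less a cycle achieves. So we ask how long the main path is, and we answer for weights uniformly distributed on the simplex. When a small fraction $\varepsilon$ of the rods still touch the stops, the path contains about $1/(4\varepsilon)$ rows on average. This growth saturates when $\varepsilon$ reaches $n^{-1/2}$. The total is of order $n\ln n$, so in this model the ratio is unbounded. The best earlier bound that we know for random costs is $O(n^3)$ [4]; earlier work is discussed in Section 8.

The plan is the following. Section 2 recalls the algorithm. Section 3 averages over the weights and finds the worst cost matrix. Section 4 averages over the costs, and Section 5 gives an example. In Section 6 we estimate the main path and obtain the main result, Theorem 3. Section 7 treats the variant in which the rows are released in turn. An Appendix deals with uniform costs.

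## 2 The problem

We are given costs $x_{ij}>0$ and weights $a_1,\dots,a_m$ and $b_1,\dots,b_n$, with $\sum a_i=\sum b_j=1$. We must minimize $\sum x_{ij}f_{ij}$ over nonnegative matrices with row sums $a_i$ and column sums $b_j$.

The machine has *rows* $A_i$ at heights $\alpha_i$ and *columns* $B_j$ at heights $\beta_j$; together they are the *rods*. It also has two *stops*, $Q$ at height $0$ and $P$ at height $H$. These objects are the nodes of a graph $G$, whose edges and their *clearances* are
$$\gamma(A_iB_j)=x_{ij}+\alpha_i-\beta_j,\qquad \gamma(QA_i)=\alpha_i,\qquad \gamma(B_jP)=H-\beta_j .$$
Edges of the first kind are *inner*. A position is *admissible* if no clearance is negative, and an edge is *tight* if its clearance is zero. Forces $f_e$ on the edges are *balanced* if their sum at each rod equals its weight.

Initially all heights are zero. Each row is joined to $Q$ with force $a_i$, and each column is joined to $P$ with force $b_j$. This is a forest with two components. A *cycle* has two steps.

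1. The component of $P$ is raised until a new edge becomes tight. Adding this edge gives a spanning tree.
2. The edges of the *main path*, which leads from $Q$ to $P$ in this tree, are numbered from 1. The forces on even edges increase, and those on odd edges decrease by the same amount, until one of the latter vanishes. That edge is deleted.

The run ends when a stop is isolated. We write $Z$ for the number of cycles.

**Assumption 1.** The costs are *generic*: in no position, admissible or not, do the tight edges contain a circuit of $G$.

This excludes finitely many linear relations between the $x_{ij}$. It holds almost surely for the random costs used below.

**Assumption 2.** The vectors $a$ and $b$ are uniformly distributed on their simplices, and are independent of each other and of the costs.

Notes: (i) Hénon maximizes $\sum c_{ij}f_{ij}$ and lowers $Q$. We have put $x_{ij}=c_{\rm sup}-c_{ij}$ and measured heights from $Q$.

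(ii) The main path is a shortest augmenting path, of length $H$. Thus $Z$ is the number of augmentations of the successive shortest path algorithm, or of pivots of the parametric network simplex method [2]. It is also the number of linear pieces of the optimal cost as a function of the mass shipped.

(iii) We put $\mu=\min(m,n)$ and $M=m+n-2$. Implied constants, and the positive constants $c$, are absolute unless stated otherwise.

## 3 Random weights

In this Section the costs are fixed.

### 3.1 Trees and forests

A *contact tree* is a spanning tree of $G$ which is the set of tight edges of an admissible position. A *descent forest* is defined in the same way, except that it has two components, each containing one stop and at least one rod.

The *type* of either object is $(r,s)$, where $r$ is the degree of $Q$ and $s$ that of $P$. Rods joined to a stop are *roots*, and the other rods are *free*. There are
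$$p=m-r \ \text{ free rows},\qquad q=n-s\ \text{ free columns}.$$

Let $K(T)$ be the number of free rows on the main path of a contact tree $T$. The path then has $K$ free columns. It has $K+1$ even edges, all inner. Its odd edges are $K$ inner edges and the two edges at the stops. Let $N_{rs}$ be the number of contact trees of type $(r,s)$, and $\bar K_{rs}$ the average of $K$ over them.

**Lemma 1.** *We have $N_{rs}=\binom{p+q}{p}$, and there are $N_{rs}(1+\bar K_{rs})$ descent forests of type $(r,s)$.*

Proof: Take a descent forest and raise the component of $P$. The clearances which decrease are those between a row in the component of $Q$ and a column in the component of $P$. Such pairs exist, and by Assumption 1 exactly one becomes tight first. We obtain a contact tree in which the new edge is an even edge of the main path. Conversely, deleting an even edge from a contact tree and slightly lowering the component of $P$ gives a descent forest. This proves the second assertion.

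Now lower the component of $P$ instead. All other edges between the two components lose clearance, and there is such an edge unless the forest is the initial one. We reach a contact tree in which the new edge is odd. Conversely, deleting an odd edge gives a descent forest, unless a stop becomes isolated. Hence the number of descent forests of type $(r,s)$ also equals
$$N_{rs}\bar K_{rs}+N_{r+1,s}+N_{r,s+1}+\mathbf 1_{(r,s)=(m,n)} .$$
Comparing the two counts gives Pascal's rule for $N_{rs}$, with $N_{mn}=1$. ∎

Incidentally, $\sum N_{rs}=\binom{m+n}{m}-1$. This is the upper bound on $Z$ which Hénon obtained by counting signatures.

### 3.2 The mean number of cycles

A descent forest carries a unique system of balanced forces. Up to sign, the force on an edge is the net weight of the branch hanging from it. This is almost surely nonzero.

**Lemma 2.** *Almost surely, $Z$ is the number of descent forests whose forces are all positive.*

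Proof: Each cycle starts from such a forest. These forests are distinct, because $H$ increases strictly from one contact to the next.

For the converse, note that for balanced forces and any position,
$$\sum_{i,j}(H-x_{ij})f_{ij}=\sum_i a_i\alpha_i+\sum_j b_j(H-\beta_j)-\sum_e\gamma(e)f_e. \tag{1}$$
So nonnegative balanced forces carried by the tight edges of an admissible position maximize the left side for that value of $H$. When such forces exist, every maximizer is carried by those same edges.

Let $F$ be a descent forest with positive forces, realized at height $H_0$. Its forces are then the unique maximizer for $H_0$. We may let the run start from $H=-\infty$, since the initial forest remains admissible there. If the run passes through $H_0$, its forces at that moment are those of $F$, so its forest is $F$. Otherwise it ends below $H_0$. Its final forces ship the largest possible mass, and so remain a maximizer for every larger $H$. They vanish at $Q$, while those of $F$ do not. This is a contradiction. ∎

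**Theorem 1.** *For every generic cost matrix,*
$$E[Z\mid x]=\sum_{r=1}^m\sum_{s=1}^n\pi_{rs}\,(1+\bar K_{rs}),\qquad \pi_{rs}=\frac{\binom{r+s-2}{r-1}\binom{p+q}{p}}{\binom{M}{m-1}}. \tag{2}$$

Proof: Fix a descent forest of type $(r,s)$. Associate with each rod the edge to its parent. The linear map from forces to weights is then triangular with unit diagonal.

The weights have constant density $(m-1)!\,(n-1)!$ on the product of the simplices. If the $r$ forces at $Q$ have sum $t$, then so do the $s$ forces at $P$, and the $p+q$ inner forces have sum $1-t$. For $p+q\ge1$, the probability that all forces are positive is therefore
$$(m-1)!\,(n-1)!\int_0^1\frac{t^{r-1}}{(r-1)!}\,\frac{t^{s-1}}{(s-1)!}\,\frac{(1-t)^{p+q-1}}{(p+q-1)!}\,dt=\frac{\binom{r+s-2}{r-1}}{\binom{M}{m-1}}. \tag{3}$$
For $p+q=0$ the probability and the right side are both 1. Lemmas 1 and 2 finish the proof. ∎

We call $l=r+s-2$ the *level*. On each level $l=0,\dots,M$, the $\pi_{rs}$ form a probability distribution. It is the hypergeometric law: $r-1$ is the number of red balls among $l$ drawn from $m-1$ red and $n-1$ blue ones.

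### 3.3 The worst cost matrix

**Theorem 2.** *The maximum of $E[Z\mid x]$ over generic cost matrices is $\frac12(m+1)(n+1)-1$.*

Proof: If $\mu=1$, then $K=0$ and the result follows from (2). Assume $\mu\ge2$.

(i) We show that
$$\bar K_{rs}\le \frac{pq}{p+q}, \tag{4}$$
where the right side is read as 0 if $p=q=0$. We may suppose $p\ge1$. Put $N'=\binom{p+q-1}{q}$.

Remove one row from the matrix, and choose a contact tree of type $(r,s)$ for the smaller problem. By Lemma 1 this can be done in $mN'$ ways. Put the row back at its lowest admissible height, where it has exactly one tight edge. We obtain $mN'$ distinct pairs, each made of a contact tree and a row which is a leaf of it. Either the leaf is free and the type is $(r,s)$, or the leaf is a root and the type is $(r+1,s)$.

There are $N'$ trees of type $(r+1,s)$. In each, at most $r$ root rows are leaves, since one root row lies on the main path. So the trees of type $(r,s)$ contain in all at least $(m-r)N'=pN'$ free rows which are leaves. These are not on the main path. Hence $N_{rs}\bar K_{rs}\le pN_{rs}-pN'$, which is (4).

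(ii) On the level where $p+q=k$, the hypergeometric mean of $pq$ is
$$k(k-1)\,\frac{(m-1)(n-1)}{M(M-1)}.$$
Dividing by $k$ and summing over $k=1,\dots,M$ gives $\frac12(m-1)(n-1)$. By (2) and (4),
$$E[Z\mid x]\le m+n-1+\tfrac12(m-1)(n-1)=\tfrac12(m+1)(n+1)-1 .$$

(iii) For equality, take $x_{ij}=W(i+j)+ij$ with $W$ large. Choose a staircase of cells from $(p+1,1)$ to $(1,q+1)$, each step decreasing $i$ or increasing $j$ by one. Use its cells as inner edges. Join rows $p+1,\dots,m$ to $Q$ and columns $q+1,\dots,n$ to $P$. The heights which make this tree tight satisfy
$$\beta_j-\alpha_i=W\big(\min(i,p+1)+\min(j,q+1)\big)+O(1),$$
with a constant depending only on $m$ and $n$.

For large $W$, the other edges at the stops have positive clearance, and so do the inner edges outside the block $i\le p+1$, $j\le q+1$. Inside the block, the clearances off the staircase are positive by the Monge inequality $x_{ij}+x_{i'j'}>x_{ij'}+x_{i'j}$ for $i<i'$, $j<j'$. All this survives a small generic perturbation of $x$.

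We have found $\binom{p+q}{p}$ contact trees of type $(r,s)$, hence all of them. In each, every free row which is not a leaf lies on the main path. A staircase amounts to a composition of $q$ into $p+1$ nonnegative parts, one for each row of the block, and a free row is a leaf exactly when its part is zero. A given part is nonzero with probability $q/(p+q)$. So (4) is an equality. ∎

## 4 Random costs

Now let the $x_{ij}$ be independent, with density $g$ and tail $\bar G(d)=\Pr(x_{ij}>d)$. Draw the costs, and then choose uniformly one of the $N_{rs}$ contact trees of type $(r,s)$. We write $E_{rs}$ for the resulting expectation. We write $E_l$ when the type is itself drawn from $\pi$ on level $l$. Then (2) becomes
$$EZ=m+n-1+\sum_{l=0}^{M}E_lK. \tag{5}$$

### 4.1 The heights

Root rows are at height $0$ and root columns at height $H$. Every free rod has an inner edge in the tree, and costs are positive, so free rods lie strictly between $0$ and $H$.

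Put $d_{ij}=\beta_j-\alpha_i$. Let $\Gamma$ be the graph on the rods which joins each row to all the columns above it. This is a *Ferrers graph*; we write $\deg v$ for degrees in it. Let $\Gamma^*$ be the multigraph obtained by merging the root rows into one node $Q$ and the root columns into one node $P$. The inner edges of $T$ form a spanning tree of $\Gamma^*$.

For a fixed tree, the map from $H$ and the free heights to the costs of the inner tree edges is triangular, with diagonal entries $\pm1$. The other costs need only satisfy $x_{ij}>d_{ij}$. The joint density of the tree and the heights is therefore
$$\frac1{N_{rs}}\prod_{ij\in T}g(d_{ij})\prod_{ij\in\Gamma\setminus T}\bar G(d_{ij}). \tag{6}$$
Given the heights, $T$ is thus a spanning tree of $\Gamma^*$ with probability proportional to $\prod_{e\in T}\eta_e$, where $\eta_e=g(d_e)/\bar G(d_e)$.

Reading the free rods from the bottom up gives a *word* of $p$ letters $A$ and $q$ letters $B$. The free rods divide $(0,H)$ into gaps of lengths $\sigma_0,\dots,\sigma_{p+q}$. Let $i_t$ be the number of rows below gap $t$, and $j_t$ the number of columns above it. Then
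$$\sum_{ij\in\Gamma}d_{ij}=\sum_t i_tj_t\sigma_t. \tag{7}$$

### 4.2 A random map

We consider maps $\phi$ which send each free rod to one of its neighbours in $\Gamma$. The next lemma is a form of the Joyal-type correspondence of [5, 6].

**Lemma 3.** *The spanning trees of $\Gamma^*$ are in bijection with the triples made of a root row, a root column and a map $\phi$. The free rods on the main path are the periodic points of $\phi$. Every other free rod is sent to its neighbour on the way to that path. Moreover,*
$$\sum_{e\in T}d_e=H+\sum_{v\ \rm free}d_{v\phi(v)}. \tag{8}$$

Proof: Off the main path, define $\phi$ as stated. The main path consists of a root row, a sequence of free rods (column, row, …, column, row), and a root column. The two roots are arbitrary, since they are adjacent to all columns and to all rows respectively.

Cut the sequence after each row which is lower than all later rows. Each block begins with a column and ends with its lowest row. That column is above the row following it, hence above the last row of the block. So the block closes into a periodic orbit of $\phi$.

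Conversely, write each periodic orbit so that it ends with its lowest row, and list the orbits by increasing height of that row. The last row of each block is then below the first column of the next, and we recover a path.

Each free rod on the path is an endpoint of two edges, both in the path and in the orbits. The two roots contribute $H$. This gives (8). ∎

**Lemma 4.** *For exponential costs, $g(d)=e^{-d}$, the word is uniformly distributed. Given the heights, the tree is uniform; that is, the $\phi(v)$ are independent and uniform.*

Proof: Here $\eta_e=1$. By (7), the density (6) equals $N_{rs}^{-1}\exp(-\sum i_tj_t\sigma_t)$, and its integral over the gaps is $N_{rs}^{-1}\prod(i_tj_t)^{-1}$.

We have $(i_0,j_0)=(r,n)$. Passing a free row increases $i$ by one, and the degree of that row is the current $j$. Passing a free column decreases $j$ by one, and the degree of that column is the current $i$. Hence
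$$\prod_t i_tj_t=\frac{m!\,n!}{r!\,s!}\cdot rs\prod_{v\ \rm free}\deg v .$$
The first factor counts the ways to assign the rods to the letters of the word and to the stops. By Lemma 3 the remaining factor counts the trees. Each word therefore has probability $1/N_{rs}$. ∎

## 5 Example

Take $m=2$ and exponential costs. Only trees with $r=1$ can have $K>0$, and $\pi_{1s}=(n-s+1)/n$. The number $y$ of free columns above the free row is uniform on $0,\dots,n-s$. The row is periodic with probability $\frac{y}{y+s}\cdot\frac12$. Thus
$$EZ=n+1+\frac1{2n}\sum_{\substack{s\ge1,\ y\ge0\\ s+y\le n}}\frac{y}{y+s}=n+1+\frac{n-1}{8}.$$

For $n=2$ the term $\frac18$ can be seen directly. The cheapest entry, say $x_{11}$, is loaded first. A fourth cycle is spent on unloading it when $x_{11}+x_{22}>x_{12}+x_{21}$ and $a_1+b_1<1$. These two events are independent, with probabilities $\frac14$ and $\frac12$.

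## 6 Length of the main path

### 6.1 A general bound

We explore the *orbit* of a rod by applying $\phi$ until we reach a root or a rod already met.

**Lemma 5.** *Fix the heights. Suppose that the $\phi(v)$ are independent, and that for each $v$ the probabilities of the possible values are within a factor 2 of each other. Then $EK=O(\sqrt\mu)$ and $EK\le4m/r$. The orbit of any rod has mean length $O(\sqrt\mu)$.*

Proof: Number the rows from the bottom. Call *$i$-step* a step of the exploration which goes from a column of degree at least $i$ to one of the rows $1,\dots,i$. Given the past, an $i$-step lands on each of these rows with probability between $1/(2i)$ and $2/i$.

After $k$ such steps, the next one ends the exploration with probability at least $k/(2i)$. If $i\ge r$, this probability is also at least $r/(2i)$. The mean number $\nu_i$ of $i$-steps therefore satisfies
$$\nu_i\le\sum_{k\ge0}e^{-k(k-1)/(4i)}=O(\sqrt i),\qquad\text{and}\qquad \nu_i\le 2i/r\quad\text{for } i\ge r .$$

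A free row $i$ is periodic only if its own orbit returns to it, necessarily by an $i$-step. This has probability at most $2\nu_i/i$. Summing over $i$ gives $EK=O(\sqrt m)$ and $EK\le4m/r$.

A step from a column whose degree is in $[i,2i)$ is an $i$-step with probability at least $\frac14$. Summing $4\nu_i$ over $i=1,2,4,\dots$ bounds the mean length of an orbit by $O(\sqrt m)$.

Exchanging rows with columns, and top with bottom, replaces $\sqrt m$ by $\sqrt n$. ∎

### 6.2 Erasing loops

We use the following theorem of Pemantle and Wilson ([13]; [10, Section 4.1]). In a finite connected network with conductances $\eta_e$, draw a spanning tree with probability proportional to $\prod\eta_e$. Then its path from $v$ to $v'$ has the law of the loop erasure of the network random walk started at $v$ and stopped at $v'$.

Give $\Gamma$ conductances $1\le\eta_e\le2$, and put $\kappa_v=\sum_{e\ni v}\eta_e$. Let $D$ be a set of rods containing the root columns. Let $S$ be the transition matrix of the walk, restricted to the rods outside $D$.

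**Lemma 6.** *Let $X$ be a random path whose loops lie outside $D$. Suppose that for each $v\notin D$ the mean number of visits to $v$ is $w_v\le\kappa_v/J$. Suppose also that the mean number of pairs of visits to $v$ which are $k$ steps apart is $w_vS^k(v,v)$. Then loop erasure removes on average at most*
$$\frac{16(m+n)n^2}{Js^2}$$
*visits.*

Proof: The number of visits removed is at most the sum of $t'-t$ over the pairs $t<t'$ with $X_t=X_{t'}$. Its mean is thus at most $J^{-1}\sum_v\kappa_v\sum_k kS^k(v,v)$.

Every row is adjacent to all root columns, so the row sums of $S^2$ are at most $1-\delta$, where $\delta=s/(2n)$. The matrix $S$ is self-adjoint for the measure $\kappa$. Hence $S^{2k}(v,v)\le(1-\delta)^{k-1}S^2(v,v)$. Odd powers have zero diagonal. It follows that $\sum_k kS^k(v,v)\le2\delta^{-2}S^2(v,v)$. Finally,
$$\sum_v\kappa_vS^2(v,v)\le\sum_{v'}\sum_{v\sim v'}\frac{\eta_{vv'}^2}{\kappa_{v'}}\le2(m+n).\qquad ∎$$

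### 6.3 Regular positions

Fix a sufficiently small absolute constant $\varepsilon_0$. Let $\mu^{-1/2}\le\varepsilon\le\varepsilon_0$, and put $u=\varepsilon^{1/4}$. We call a position *regular* if it has the following properties.

**R1** $\ |r/m-\varepsilon|\le u\varepsilon$ and $|s/n-\varepsilon|\le u\varepsilon$.

**R2** $\ |i_t/m+j_t/n-1|\le u$ for all $t$.

**R3** $\ 1\le\eta_e\le1+u$ for all edges of $\Gamma$.

**Lemma 7.** *Given a regular position, the mean of $K$ is*
$$\frac{1+O(u)}{4\varepsilon}+O\!\left(\frac1{\mu\varepsilon^3}\right). \tag{9}$$

Proof: Let $h$ be the voltage which is $0$ on root rows, $1$ on root columns, and harmonic at free rods. Let
$$C=\sum_{ij\in\Gamma}\eta_{ij}\big(h(A_i)-h(B_j)\big)^2$$
be the effective conductance. The voltage minimizes this sum. Comparing with the function equal to 1 everywhere off the root rows gives $C\le2rn=O(\varepsilon mn)$.

(i) *The voltage is nearly constant.* By **R2**, the $i$-th row from the bottom has degree $n(1-i/m)$ to within $un$. Hence $\Gamma$ has $\frac12mn(1+O(u))$ edges. Moreover, that row is adjacent to the $j$-th column from the top whenever $i/m+j/n\le1-u$.

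Let $U$ be the set of the $\lceil um\rceil$ lowest rows, and $V$ the set of the $\lceil un\rceil$ highest columns. Let $h_U$ and $h_V$ be the averages of $h$ over these sets. All of $U$ is adjacent to all of $V$. By convexity $|U||V|(h_U-h_V)^2\le C$, so $h_U-h_V=O(\sqrt\varepsilon/u)=O(u)$.

All but $O(un)$ columns are adjacent to the whole of $U$. Summing over those which are, we have $|U|\sum(h(v)-h_U)^2\le C$. By Cauchy–Schwarz, $\sum|h(v)-h_U|=O(n\sqrt{\varepsilon/u})=O(un)$. Each remaining column contributes at most 1. The rows are treated in the same way, using $V$. Therefore
$$\sum_{\rm columns}|h(v)-h_U|=O(un),\qquad \sum_{\rm rows}|h(v)-h_U|=O(um). \tag{10}$$

(ii) *Its value is $\frac12$.* The total current $C$ can be computed at the root rows or at the root columns. By (10) and **R3**,
$$C=rn\,\big(h_U+O(u)\big)=sm\,\big(1-h_U+O(u)\big).$$
With **R1**, this gives $h_U=\frac12+O(u)$ and $C=\frac12\varepsilon mn(1+O(u))$. We have $\kappa_v\le2n$ for rows and $\kappa_v\le2m$ for columns. So (10) also gives
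$$\sum_v\kappa_vh(v)\big(1-h(v)\big)=\tfrac14mn\,\big(1+O(u)\big). \tag{11}$$

(iii) *The path.* The main path is the loop erasure of the walk on $\Gamma^*$ from $Q$ to $P$. This is also the loop erasure of the part $X$ of the walk which follows its last visit to $Q$.

The probability that $X$ is a given path from $Q$ to $P$ through free rods is $C^{-1}\prod\eta_e\big/\prod\kappa_v$. Here the products run over its edges and over its interior visits. Split the path at a visit to $v$, and reverse the first piece. We find that the mean number of visits to $v$ is
$$w_v=\kappa_vh(v)\big(1-h(v)\big)/C .$$
Splitting at two visits shows that the mean number of pairs of visits $k$ steps apart is $w_vS^k(v,v)$, with $D$ the set of all roots.

By (11), $\sum w_v=(1+O(u))/(2\varepsilon)$. By Lemma 6 with $J=4C$, the erasure removes on average $O(1/(\mu\varepsilon^3))$ visits. The number of visits which remain is $2K$. ∎

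### 6.4 Summation

**Theorem 3.** *For independent exponential costs, uniformly in $m$ and $n$,*
$$EZ=\tfrac18(m+n)\ln\min(m,n)+O(m+n).$$

Proof: Since $K\le\mu$, we may assume that $\mu$ is large. On level $l$ put $\varepsilon=l/M$.

The variables $r-1$ and $s-1$ are hypergeometric, with means $\varepsilon(m-1)$ and $\varepsilon(n-1)$. Such a variable $Y$ satisfies
$$\Pr(|Y-EY|\ge\theta\, EY)\le2e^{-\theta^2EY/3}\qquad(0<\theta\le1),$$
by the comparison with the binomial law in [9]. We distinguish three ranges.

(i) $\varepsilon<\mu^{-1/2}$. Lemmas 4 and 5 give $E_lK=O(\sqrt\mu)$. These levels contribute $O(M)$ to (5).

(ii) $\varepsilon>\varepsilon_0$. Except with probability $O(e^{-c\mu})$, we have $r\ge\varepsilon_0m/2$ and $s\ge\varepsilon_0n/2$. Lemma 5 then gives $E_lK=O(1)$. These levels also contribute $O(M)$.

(iii) $\mu^{-1/2}\le\varepsilon\le\varepsilon_0$. Property **R3** always holds. Since $u^2\varepsilon\mu\ge\mu^{1/4}$, property **R1** fails with probability $O(\exp(-c\mu^{1/4}))$.

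Given a type satisfying **R1**, generate the uniform word by giving the free rods independent uniform marks in $[0,1]$. Let $F_A$ and $F_B$ be the empirical distribution functions of the marks of the rows and of the columns. Then
$$|i_t/m+j_t/n-1|\le\sup|F_A-F_B|+r/m+s/n ,$$
and $r/m+s/n\le u/2$ because $\varepsilon_0$ is small. The Dvoretzky–Kiefer–Wolfowitz inequality [11] states that
$$\Pr\big(\sup_y|F_A(y)-y|>\theta\big)\le2e^{-2p\theta^2},$$
and likewise for $F_B$ with $q$ in place of $p$. Taking $\theta=u/4$, we see that **R2** fails with probability $O(\exp(-c\mu^{3/4}))$.

Irregular positions therefore contribute $O(1)$ to $E_lK$, and $E_lK$ is given by (9). Summing over $M\mu^{-1/2}\le l\le\varepsilon_0M$, we obtain
$$\sum_l\left[\frac{M}{4l}+O\!\left(\Big(\frac Ml\Big)^{3/4}\right)+O\!\left(\frac{M^3}{\mu l^3}\right)\right]=\frac M8\ln\mu+O(M).\qquad ∎$$

## 7 Releasing the rows one at a time

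In the variant described in Section 7.1 of [8], each row has its own stop. In stage $k$, rows $1,\dots,k-1$ have already been released, and the later rows touch nothing but their stops. The algorithm then runs on the graph $G_k$ obtained from $G$ by deleting the rows $i>k$ and the edges $QA_i$ with $i<k$. The stage ends when the force on $QA_k$ vanishes. Let $Z'$ be the total number of cycles.

**Theorem 4.** *For independent exponential costs, uniformly in $m$ and $n$,*
$$EZ'=\tfrac14(m+n)\ln\min(m,n)+O(m+n).$$

Proof: (i) *An exact formula.* Put $r=m-k+1$. Lemma 2 and the first paragraph of the proof of Lemma 1 apply to $G_k$ without change. So the cycles of stage $k$ correspond to the descent forests of $G_k$ with positive forces. Descent forests correspond in turn to contact trees with a marked even edge. The number of even edges is the number $R$ of rows on the path from $A_k$ to $P$.

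Take a descent forest of $G_k$ in which $P$ has degree $s$. Adding the edges $QA_i$ for $i>k$ turns it into a forest of type $(r,s)$. Its forces are thus positive with probability (3).

In a contact tree of $G_k$, attach $Q$ to the lowest row instead of $A_k$, and translate the heights. This is a bijection onto the contact trees of type $(1,s)$ of the $k\times n$ submatrix. By Lemma 1 there are $\binom{k-1+n-s}{k-1}=N_{rs}$ of them. Hence
$$EZ'=\sum_{r,s}\pi_{rs}\,E^{k\times n}_{1s}R. \tag{12}$$
The rows of the submatrix are exchangeable, so we may start the path from a uniformly chosen row.

(ii) *The walk.* Given the heights, the path is the loop erasure of the simple random walk on $\Gamma$, started at a uniform row and stopped at the root columns. The mean numbers of visits are the unique solution of
$$w_v=\frac1k\mathbf 1_{v\ \text{is a row}}+\sum_{v'\sim v}\frac{w_{v'}}{\deg v'},$$
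where $v$ and $v'$ are not root columns. This solution is $w_v=\deg v/(sk)$.

By Lemma 4, $\Gamma$ has on average $n+\frac12(k-1)(n+s)$ edges. The mean number of visits to rows is therefore
$$\frac{n+s}{2s}+\frac{n-s}{2sk}\ \le\ \frac ns. \tag{13}$$

(iii) *Summation.* We use the three ranges of Theorem 3, and the trivial bound $R\le\mu$ on exceptional events.

For $\varepsilon<\mu^{-1/2}$, Lemma 3 shows that the path is contained in the union of an orbit and the main path. By Lemma 5 its mean length is $O(\sqrt\mu)$.

For $\varepsilon>\varepsilon_0$, the bound (13) is $O(1)$ when $s\ge\varepsilon_0n/2$.

In the middle range, **R1** gives $k\ge m/2$, and the left side of (13) equals $(1+O(u))/(2\varepsilon)$. By Lemma 6 with $J=sk$, the erasure removes on average $O(1/(\mu\varepsilon^3))$ visits. We obtain (9) with twice the leading term, and the sum is evaluated as before. ∎

## 8 Final comments

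1. Exponential examples for the successive shortest path algorithm go back to Zadeh [15], and another is given in [8]. Brunsch, Cornelissen, Manthey, Röglin and Rösner [4] proved that the mean number of augmentations is $O(|V||E|\varphi)$ when the costs are independent, with densities on $[0,1]$ bounded by $\varphi$. For an $n\times n$ problem with uniform costs this is $O(n^3)$. Their result allows arbitrary weights and networks. Ours needs random weights, but gives the true order and the constant. Theorem 2 shows that random weights alone also remove the exponential behaviour.

2. Counting the bases, and multiplying by a probability of feasibility, is the method of Adler [1] and Haimovich [7] for linear programs with random signs. Neither their model nor the rotation-invariant model of Borgwardt [3] contains the transportation problem. The total number of contact trees also follows from Postnikov's results on triangulations of root polytopes [14].

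3. Section 4 is close in method to the work of Mordant [12]. He proves a central limit theorem for the random assignment problem by passing to ordered dual variables, with exponential gaps and a Ferrers structure. The enumeration of the spanning trees of Ferrers graphs is due to Ehrenborg and van Willigenburg [6], and Burns [5] gave bijective proofs. Here these ideas are applied to the intermediate states of an algorithm, in order to measure the path between the two stops.

4. In the tests of [8] the weights are uniform in an interval, not on the simplex. Formula (3) is then unavailable, and we prove nothing for those weights. The slow drift of the tabulated ratios suggests that the logarithm is present there too, possibly with another constant. We have also not proved that $Z$ is concentrated around its mean.

## Appendix: Uniform costs

The tests of [8] use square matrices with uniformly distributed costs.

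**Theorem 5.** *For $m=n$ and independent costs uniform on $[0,1]$, we have $EZ=\frac14n\ln n+O(n)$.*

Proof: We follow the proof of Theorem 3, with $n$ large. For each $r$, Vandermonde's convolution gives $\sum_s\pi_{rs}=(2n-1)/n<2$, and likewise for each $s$. Since $K\le n$, the types with $\min(r,s)<13$ contribute $O(n)$. We assume from now on that $r,s\ge13$.

(i) *Comparison with exponential costs.* We have $g\le1$ and $\bar G(d)\le e^{-d}$. At most $i_t+j_t-1$ tree edges cross gap $t$. By (7), the density (6) is therefore at most
$$N_{rs}^{-1}\exp\Big(-\sum_t\rho_t\sigma_t\Big),\qquad \rho_t=(i_t-1)(j_t-1).$$
Put
$$\Lambda=\prod_t\frac{i_t}{i_t-1}\cdot\prod_t\frac{j_t}{j_t-1}=\Lambda_1\Lambda_2 .$$
Then our law is at most $\Lambda$ times a reference law $\Pr'$, defined as follows. The word and the tree are distributed as in Lemma 4. Given them, the gaps are independent and exponential with rates $\rho_t$.

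If $r,s\ge\varepsilon_0n/2$, then $\Lambda=O(1)$. This settles the range $\varepsilon>\varepsilon_0$. In the other two ranges we have $r,s\le n/2$, which we now assume.

(ii) *The factor $\Lambda$.* We claim that $E'\Lambda^2=n^{O(1)}$. By Cauchy–Schwarz and symmetry, it suffices to bound $E'\Lambda_1^4$.

Let $y_i$ be the number of free columns of degree $i$, and put $z_i=(i/(i-1))^4<1.4$. Then $\Lambda_1^4=\prod_{i=r}^nz_i^{1+y_i}$. The $y_i$ form a uniform composition of $q$ into $p+1$ nonnegative parts. This is the law of independent geometric variables with ratio $\theta=q/(p+q)\le\frac23$, conditioned on having sum $q$.

The conditioning event has probability
$$(1-\theta)\binom{p+q}{q}\theta^q(1-\theta)^p\ge\frac1{3(p+q+1)},$$
because $q$ is a mode of the binomial law. Without the conditioning,
$$E\,z_i^{1+y_i}=\frac{z_i(1-\theta)}{1-\theta z_i}=1+O(1/i).$$
The product over $i$ is $n^{O(1)}$, which proves the claim.

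By Cauchy–Schwarz again, any set $\mathcal E$ of words has probability at most $n^{O(1)}\Pr'(\mathcal E)^{1/2}$. In the middle range, **R2** thus still fails with negligible probability. The law $\pi$ does not depend on the costs, so the estimate for **R1** is unchanged.

(iii) *The height $H$.* Let $\mathcal N$ be the event that $i_t+j_t\ge n/2$ for all $t$. With the marks of Section 6.4, we have $(i_t+j_t)/n\ge1-\sup|F_A-F_B|$. So $\mathcal N$ fails with probability $O(e^{-cn})$ under $\Pr'$, and by (ii) also under our law, with a smaller $c$.

On $\mathcal N$ we have $1/\rho_t\le\frac8n(1/i_t+1/j_t)$. Therefore
$$E'\big[e^{nH/16}\mid\text{word}\big]=\prod_t\Big(1-\frac{n}{16\rho_t}\Big)^{-1}\le\prod_te^{1/i_t+1/j_t}\le\Lambda .$$
It follows that
$$\Pr\big(\mathcal N,\ H>n^{-2/3}\big)\le e^{-n^{1/3}/16}\,E'\Lambda^2 .$$
Since $K\le n$, we may thus restrict attention to positions with $H\le n^{-2/3}$.

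(iv) *Conclusion.* For such positions $\eta_e=1/(1-d_e)$ lies in $[1,1+2H]$. So **R3** holds, and Lemma 7 applies in the middle range.

For $\varepsilon<n^{-1/2}$, we note that
$$\prod_{e\in T}\eta_e=\exp\Big(\sum_{e\in T}d_e+O(nH^2)\Big),\qquad nH^2\le1 .$$
By (8), the conditional law of the tree is then at most a constant times the law under which the $\phi(v)$ are independent, with probabilities proportional to $\exp d_{v\phi(v)}$. These probabilities are within a factor $e^H\le2$ of each other. Lemma 5 gives $EK=O(\sqrt n)$.

All three ranges obey the same estimates as in Theorem 3, and the sum is the same. ∎
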